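\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\scS}{\mathcal{S}}
\newcommand{\scB}{\mathcal{B}}
\newcommand{\scC}{\mathcal{C}}
\newcommand{\scH}{\mathcal{H}}
\newcommand{\scM}{\mathcal{M}}
\newcommand{\scI}{\mathcal{I}}
\newcommand{\scE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat\theta}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{Tr}
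\DeclareMathOperator{\re}{Re}

\title{Additive Copula Active Subspaces: Certified Nonlinear Reduction of High-Dimensional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copula Active Subspaces reduce a $d$-dimensional copula to $r$ linear features and bound the KL divergence of the reduction by half the mean squared discarded score. We extend this bound to nonlinear additive features $T(z)=\sum_i\phi_i(z_i)$, whose level sets may be disconnected. For regular features spread over the coordinates, bounded smooth densities and large $d$, the bound holds with constant $\frac12+\eps$, an explicit weight and a remainder. The weight is a one-dimensional log-Sobolev constant and is asymptotically sharp. For a fixed bounded analytic dictionary with decaying derivatives, the remainder is $e^{-Md}$ times the supremum of the density, for any prescribed $M$, so total correlation of order $d$ is allowed. For polynomial dictionaries the weight is one and the remainder is stretched-exponential. A second bound holds in every dimension and selects the features by an eigenvalue problem. If the one-coordinate conditional log-densities are square-integrable in a Hilbert norm that controls oscillation, the leading $r$ eigenfunctions of their covariance, together with at most $k\ge r$ individual coordinates, leave a KL divergence of at most a quarter of the trailing eigenvalue sum plus $O(r^6\log(2k)/k)$ times an interaction norm. Both bounds rest on an entropy tensorization theorem for arbitrary product measures under a soft constraint on bounded additive statistics. We give a copula on which every rank-$r$ linear reduction loses at least $(d-r)/16-\log2$ nats, while one eigenfunction has a certified error exponentially small in $d$. All results concern population quantities.
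\end{abstract}

\section{Introduction}

Let a noise vector in $\RR^d$ be transformed coordinatewise to standard Gaussian marginals. Its law becomes $\pi=c\,\gamma_d$, where $\gamma_d$ is the standard Gaussian law and the copula density $c$ carries the dependence. Chen and van Leeuwen \cite{CAS1} replace $c$ by a function of $r$ linear features $T(z)=V^\top z$, with $V^\top V=I_r$. If $\pi^T$ is the best such approximation and $\scS=\nabla\log c$ is the copula score, then
\begin{equation}\label{eq:linear}
\DKL(\pi\,\|\,\pi^T)\le\tfrac12\,\EE_\pi\bigl|(I-VV^\top)\scS\bigr|^2
\end{equation}
by \cite[Cor.~2.10]{ZCLSM}. This inequality certifies a given reduction, and minimizing its right side is an eigenvalue problem.

Linearity is the first limitation listed in \cite{CAS1}, and its cost can be of order $d$. Suppose that a hidden regime changes the spread of every noise coordinate. The dependence is then visible in a statistic such as $\sum_i\phi(z_i)$ with $\phi$ even, and a few linear projections reveal little of it (Section~\ref{sec:example}). Additive statistics arise naturally for copulas. The density of a mixture of $k$ product laws is a function of $k$ of them, and an Archimedean density is a function of two.

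The proof of \eqref{eq:linear} applies the Gaussian log-Sobolev inequality on each level set of $T$. For nonlinear $T$ the level sets are curved and can be disconnected, and the best uniform constant can be infinite. We show that for additive features in high dimension this obstruction is confined to a set of very small measure, and we identify the constant away from that set. We also recover an eigenvalue problem for the features.

\paragraph{Related work} The linear theory is developed in \cite{ZCLSM,LCLMZ,BBM}, and \cite{CAS2} analyzes its estimation error for copulas. Bigoni, Marzouk, Prieur and Zahm \cite{BMPZ} proposed to choose nonlinear features by minimizing the mean squared gradient along level sets. Their error bound \cite[Prop.~2.9]{BMPZ} assumes a uniform Poincar\'e inequality on those sets. For features drawn from a linear dictionary, Nouy and Pasco \cite[\S2.2.2]{NP} identify two difficulties: no method controls this constant, and minimizing the loss is not an eigenvalue problem. They treat the second with quadratic surrogates. We address both for additive features.

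Uniform log-Sobolev inequalities for product measures conditioned on a \emph{linear} statistic are known from conservative spin systems \cite{LPY,MO,BM}. The idea of thickening a level set appears, for hyperplanes, in \cite{BM}. Our constraints are nonlinear, vector-valued and may differ between coordinates. Eldan \cite{Eldan} and Austin \cite{Austin} approximate a measure whose discrete gradient has low complexity by a mixture of product measures. Section~\ref{sec:features} uses Austin's discrete gradient. Their approximations are accurate per coordinate, whereas ours control the total KL divergence.

The closest predecessor of our tensorization theorem is due to Mikulincer and Sohn \cite{MS}. They prove a modified log-Sobolev inequality for binary spins with one strong negative interaction direction, allowing also a weak interaction of full rank. We follow the same outline, a global tilt followed by a covariance bound under all external fields, and we use the passage from covariance to entropy of \cite{AJKPV,CE}. Our covariance bound is proved by Fourier analysis and covers any rank and arbitrary state spaces.

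\paragraph{Contributions}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{A log-Sobolev inequality on nonlinear level sets.} For regular, nondegenerate additive features and large $d$, \eqref{eq:linear} holds for bounded smooth densities with an asymptotically sharp weight and a small remainder (Theorem~\ref{thm:main}, Corollary~\ref{cor:dict}). No convexity or connectedness is assumed. Some remainder is necessary.
\item \emph{Certified nonlinear features from an eigenvalue problem.} Under a second-moment condition on the conditional log-densities, the error is bounded by a trailing eigenvalue sum and an interaction term, with absolute constants (Corollary~\ref{cor:spectral}).
\item \emph{Entropy tensorization under a soft constraint.} For bounded features and a sufficiently wide constraint, the constant is close to one for every product measure (Theorem~\ref{thm:AT}).
\end{enumerate}

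Section~\ref{sec:method} states the level-set bound, Section~\ref{sec:features} constructs the features, and Section~\ref{sec:example} compares linear and additive reduction. The longer proofs are in the appendices.

\section{Additive copula dimension reduction}\label{sec:method}

Throughout, $\Ent(G)=\EE[G\log G]-\EE G\log\EE G$ and $\osc F=\sup F-\inf F$. In this section, expectations without a subscript are under $\gamma_d$, and $c$ is a positive, bounded, continuously differentiable probability density with respect to $\gamma_d$. The proofs do not use that the marginals of $\pi=c\gamma_d$ are Gaussian.

\subsection{Reduced model form}

An \emph{additive feature map} of rank $r$ is $T(z)=\sum_{i=1}^d\phi_i(z_i)$ with $\phi_i:\RR\to\RR^r$. By the chain rule, the closest law to $\pi$ of the form $h(T)\gamma_d$ is $\pi^T:=\EE[c\mid T]\,\gamma_d$, and
\[
\DKL(\pi\,\|\,\pi^T)=\EE\,\Ent(c\mid T).
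\]
Let $\Pi(z)$ be the orthogonal projector onto $\ker DT(z)$. The discarded score is $\Pi\scS$. Define
\[
\Gamma(z):=\frac1d\sum_i\phi_i'(z_i)\phi_i'(z_i)^\top,\qquad
m(z):=\frac1d\sum_i\bigl(z_i\phi_i'(z_i)-\phi_i''(z_i)\bigr),\qquad
\hth:=\Gamma^{-1}m .
\]
The vector $\hth(z)$ is the score-matching estimate \cite{Hyv}, from the single observation $z$, in the family of product laws with factors $\gamma_i^\theta\propto e^{\theta\cdot\phi_i}\gamma_1$. Let $K(\theta)$ be the smallest constant such that
\[
\Ent_{\gamma_i^\theta}(h^2)\le2K(\theta)\int h'^2\,d\gamma_i^\theta\qquad\text{for all $i$ and all bounded locally Lipschitz $h:\RR\to\RR$.}
\]
Then $K(0)=1$ \cite{Gross}, and $K\equiv1$ for linear features.

\begin{assumption}[Regularity of the features]\label{ass}
With $b:=d^\alpha$, the rank satisfies $r\le b$, each $\phi_i$ is $C^3$, and $|\phi_i(s)|\le b$ and $(1+|s|)\,|\phi_i^{(k)}(s)|\le b$ for all $s$ and $k=1,2,3$.
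\end{assumption}

The Holley--Stroock principle \cite{HS} states that multiplying a measure by $e^V$ changes its log-Sobolev constant by a factor of at most $e^{\osc V}$. Under Assumption~\ref{ass} it gives
\begin{equation}\label{eq:HS}
|\log K(\theta)-\log K(\theta')|\le2b\,|\theta-\theta'| .
\end{equation}

\subsection{KL divergence upper bound}

For a level $\ell\ge1$, define a weight and an exceptional set by
\[
K_\ell(z):=\min\{K(\hth(z)),\ell\},\qquad
\scB:=\{\lambda_{\min}(\Gamma)\le1/b\}\cup\{K(\hth)\ge\ell\},
\]
with $K_\ell=\ell$ where $\Gamma$ is singular. Both are determined by the features and do not involve $\pi$.

\begin{theorem}[Log-Sobolev inequality on additive level sets]\label{thm:main}
There is an absolute constant $\alpha>0$, and for each $\eps>0$ a constant $C_\eps$, with the following property. Let $d\ge C_\eps$, let $T$ satisfy Assumption~\ref{ass}, and let $1\le\ell\le b$. Then every bounded $C^1$ function $F\ge0$ satisfies
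\begin{equation}\label{eq:main}
\EE\,\Ent(F^2\mid T)\le(2+\eps)\,\EE\bigl[K_\ell\,|\Pi\nabla F|^2\bigr]+C_\eps\,\gamma_d(\scB)^{1/2}(\osc F)^2 .
\end{equation}
In particular, taking $F=\sqrt c$,
\begin{equation}\label{eq:mainKL}
\DKL(\pi\,\|\,\pi^T)\le(\tfrac12+\eps)\,\EE_\pi\bigl[K_\ell\,|\Pi\scS|^2\bigr]+C_\eps\,\gamma_d(\scB)^{1/2}\sup c .
\end{equation}
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:main}.

\medskip
The leading constant does not depend on the rank. For a fixed dictionary the exceptional set can be estimated in advance.

\begin{corollary}[Fixed dictionaries]\label{cor:dict}
Fix $r\ge1$, $\kappa>0$ and $f=(f_1,\dots,f_p):\RR\to\RR^p$. Consider all features $\phi_i=A_if$ with $A_i\in\RR^{r\times p}$, $\|A_i\|\le1$ and $\EE\,\Gamma\succeq\kappa I$.

\emph{(i)} Suppose that $f$ is real analytic and that $f$ and $(1+|s|)f^{(k)}(s)$, $k=1,2,3$, are bounded. For every $M>0$ there is $\ell=\ell(f,r,\kappa,M)$ such that, for every $\eps>0$ and all $d\ge d_0(f,r,\kappa,M,\eps)$,
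\[
\DKL(\pi\,\|\,\pi^T)\le(\tfrac12+\eps)\,\EE_\pi\bigl[K_\ell\,|\Pi\scS|^2\bigr]+e^{-Md}\sup c .
\]

\emph{(ii)} Suppose that $f$ consists of polynomials. There is $a=a(f)>0$ such that, for every $\eps>0$, all $d\ge d_0(f,r,\kappa,\eps)$ and every bounded $C^1$ function $F$,
\begin{align*}
\DKL(\pi\,\|\,\pi^T)&\le(\tfrac12+\eps)\,\EE_\pi|\Pi\scS|^2+e^{-d^a}\sup c,\\
\EE\bigl(F-\EE[F\mid T]\bigr)^2&\le(1+\eps)\,\EE|\Pi\nabla F|^2+e^{-d^a}(\osc F)^2 .
\end{align*}
\end{corollary}

\emph{Proof.} See Appendix~\ref{app:cor}.

\medskip
Part (i) covers strong dependence. If $c\le e^{Ld}$, it bounds the divergence by $C\,\EE_\pi|\Pi\scS|^2+e^{-d}$ with $C$ independent of $d$, although $\DKL(\pi\|\gamma_d)$ may be of order $d$. The second inequality in (ii) is the error bound of \cite{BMPZ} for Gaussian inputs and these features. Up to $\eps$ and the remainder, its constant is that of the linear case.

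\begin{proposition}[Sharpness]\label{prop:sharp}
\emph{(i)} In Corollary~\ref{cor:dict}(i) let all $\phi_i$ equal one fixed $\phi$, and fix $\theta\in\RR^r$ and $\eps>0$. There are densities $c_d\le e^{O(d)}$ under which $\hth\to\theta$ in probability and for which, for large $d$, $\DKL(\pi\|\pi^T)$ is bounded away from zero and is at least $(\frac12-\eps)K(\theta)\,\EE_\pi|\Pi\scS|^2$.

\emph{(ii)} There is a scalar feature allowed by Corollary~\ref{cor:dict}(i) such that, for every $d\ge2$, some copula has $\Pi\scS\equiv0$ and $\DKL(\pi\|\pi^T)>0$.
\end{proposition}

\emph{Proof.} See Appendix~\ref{app:cor}.

\section{Identifying the features}\label{sec:features}

The results of this section hold in every dimension and use no derivatives. Let $\mu=\bigotimes_{i=1}^d\mu_i$ be a product of probability measures on standard Borel spaces. Let $T(x)=\sum_i\phi_i(x_i)$, where $\phi_i$ is measurable with range in $\RR^r$ of diameter at most $\delta_i$, and $\delta_i\le\delta$. We write $x_{-i}$ for $x$ without its $i$-th coordinate and $\rho_i(\cdot\mid x_{-i})$ for the one-coordinate conditionals of a law $\rho$.

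\subsection{Softly constrained product measures}

For $u\in\RR^r$ and $\sigma>0$, define the probability measure
\begin{equation}\label{eq:nu}
\nu^u(dx)\propto\exp\bigl(-|T(x)-u|^2/2\sigma^2\bigr)\,\mu(dx).
\end{equation}

\begin{theorem}[Entropy tensorization]\label{thm:AT}
There is an absolute constant $C_0$ such that the following holds. Let $\eta:=C_0r^4\delta^2/\sigma^2\le1$, $N:=\sum_i\delta_i^2/\delta^2$ and $A:=(1+\sqrt N)^\eta$. For every $u$ and every probability measure $\rho$,
\[
\DKL(\rho\,\|\,\nu^u)\le A\sum_i\EE_\rho\,\DKL\bigl(\rho_i(\cdot\mid X_{-i})\,\|\,\nu^u_i(\cdot\mid X_{-i})\bigr).
\]
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:AT}.

\medskip
The fluctuations of $T$ under $\mu$ can have size $\delta\sqrt d$. The theorem allows $T$ to be confined to a window of size $r^2\delta\sqrt{\log d}$, up to a constant factor, while $A$ stays bounded.

\subsection{A bound from one-coordinate conditionals}

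Write $\mu_i^\theta\propto e^{\theta\cdot\phi_i}\mu_i$.

\begin{theorem}[Conditional bound]\label{thm:cond}
Let $\sigma$ and $A$ be as in Theorem~\ref{thm:AT}, and let $X$ have any law $\pi$. Let $\theta(x)$ and $\theta_i(x_{-i})$, $1\le i\le d$, be measurable maps into $\RR^r$. Put $U:=T(X)+\sigma^2\theta(X)+\sigma G$, with $G\sim\gamma_r$ independent of $X$. The mixture $\widetilde\pi:=\EE\,\nu^U$ has the form $h(T)\mu$, and
\[
\DKL(\pi\,\|\,\widetilde\pi)\le A\sum_i\EE_\pi\Bigl[\DKL\bigl(\pi_i(\cdot\mid X_{-i})\,\|\,\mu_i^{\theta_i}\bigr)+\frac{\sigma^2}2|\theta-\theta_i|^2\Bigr].
\]
\end{theorem}

\begin{proof}
The form of $\widetilde\pi$ follows from \eqref{eq:nu}. By convexity and Theorem~\ref{thm:AT},
\[
\DKL(\pi\|\widetilde\pi)\le\EE\,\DKL\bigl(\mathrm{Law}(X\mid U)\,\|\,\nu^U\bigr)\le A\sum_i\EE\,\DKL\bigl(\mathrm{Law}(X_i\mid X_{-i},U)\,\|\,\nu_i^U(\cdot\mid X_{-i})\bigr).
\]
Fix $i$ and $X_{-i}$. Compare the law of $(X_i,U)$ with the law under which $X_i\sim\mu_i^{\theta_i}$ and $U=T(X)+\sigma^2\theta_i+\sigma G$. Under the second law, $X_i$ given $U=u$ has law $\nu_i^u(\cdot\mid X_{-i})$, because the Gaussian shift cancels the factor $e^{\theta_i\cdot\phi_i}$. By the chain rule, the $i$-th term is at most the divergence between these two joint laws. The chain rule in the other order shows that this divergence is the stated term.
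\end{proof}

The first terms add up to an excess pseudo-likelihood loss. The second terms measure the disagreement among the coordinatewise parameters. No mixing property of $\pi$ is required.

\subsection{Eigenfunctions of the conditional score covariance}

Return to $\pi=c\gamma_d$, with $c$ positive and measurable. The argument is the same for any product reference measure. Let $H_i$ be a separable Hilbert space of measurable functions of one variable, modulo constants, whose norm satisfies $\osc v\le\|v\|$. An example is
\begin{equation}\label{eq:norm}
\|v\|^2=\int_0^1\bigl((v\circ\Phi^{-1})'\bigr)^2,
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. Define the \emph{conditional score}
\[
g(z):=\bigl(s\mapsto\log c(z_1,\dots,z_{i-1},s,z_{i+1},\dots,z_d)\bigr)_{i=1}^d .
\]
Assume that $g(Z)$, for $Z\sim\pi$, is a square-integrable random element of $H=\bigoplus_iH_i$. Set
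\[
\bar g:=\EE_\pi g,\qquad\scC:=\Cov_\pi(g),\qquad\scH:=\sum_i\EE_\pi\Cov_\pi(g\mid Z_{-i}).
\]
Let $v^1,\dots,v^r\in H$ be orthonormal leading eigenfunctions of $\scC$. They define the features $\phi_i=(v^1_i,\dots,v^r_i)$. Take $\mu_i\propto e^{\bar g_i}\gamma_1$.

\begin{corollary}[Spectral bound]\label{cor:spectral}
Under this square-integrability assumption, for every $k\ge r$ there are a set $\scI$ of at most $k$ coordinates and a probability measure $\widetilde\pi=h(T(z),z_\scI)\,\mu$ such that
\begin{equation}\label{eq:spectral}
\DKL(\pi\,\|\,\widetilde\pi)\le\frac14\sum_{j>r}\lambda_j(\scC)+C\,\frac{r^6\log(2k)}k\,\|\scH\|_{\rm op},
\end{equation}
with $C$ absolute. One may take $\scI=\{i:\sum_{a\le r}\|v_i^a\|^2>r/k\}$.
\end{corollary}

\begin{proof}
We use the inequality
\begin{equation}\label{eq:osc}
\DKL(p\,\|\,q)\le\tfrac18\bigl(\osc\log(p/q)\bigr)^2 .
\end{equation}
It follows from $\DKL(p\|q)=\int_0^1t\Var_{q_t}(\log(p/q))\,dt$, where $q_t\propto p^tq^{1-t}$.

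The numbers $\delta_i^2:=\sum_a\|v_i^a\|^2$ bound the squared diameters and sum to $r$, so $|\scI|\le k$. Condition on $Z_\scI$ and apply Theorem~\ref{thm:cond} to the other coordinates, with $\delta^2=r/k$, $N\le k$ and $\sigma^2=C_0r^4\delta^2\log_2(1+\sqrt k)$. Then $A\le2$.

Choose $\theta=(\langle g-\bar g,v^a\rangle)_{a\le r}$ and $\theta_i=\EE_\pi[\theta\mid Z_{-i}]$. Let $e$ be the component of $g-\bar g$ orthogonal to $v^1,\dots,v^r$. Since $g_i$ depends only on $Z_{-i}$, the log-ratio of $\pi_i(\cdot\mid Z_{-i})$ to $\mu_i^{\theta_i}$ is, modulo constants,
\[
g_i-\bar g_i-\theta_i\cdot\phi_i=\EE_\pi[e_i\mid Z_{-i}].
\]
By \eqref{eq:osc} and Jensen's inequality, the conditional divergences sum to at most $\frac18\EE_\pi\|e\|^2=\frac18\sum_{j>r}\lambda_j(\scC)$. Finally, $\sum_i\EE_\pi|\theta-\theta_i|^2=\sum_a\langle v^a,\scH v^a\rangle\le r\|\scH\|_{\rm op}$. Combine the conditional approximations with the exact law of $Z_\scI$.
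\end{proof}

The operator $\scH$ plays the role of a squared Hessian. If changing $z_i$ changes $g_j$ by at most $\beta_{ij}$ in norm, then $\langle v,\scH v\rangle\le\sum_i(\sum_j\beta_{ij}\|v_j\|)^2$, so $\|\scH\|_{\rm op}\le\|(\beta_{ij})\|_{\rm op}^2$. This is bounded uniformly in $d$ when the row and column sums of $(\beta_{ij})$ are bounded, and they need not be small.

\section{Example: linear versus additive reduction}\label{sec:example}

Let $\psi(s)=\frac12\cos(2\pi\Phi(s))$, an even function of Gaussian mean zero, and consider the copula
\begin{equation}\label{eq:ex}
c(z)=\tfrac12\prod_i\bigl(1+\psi(z_i)\bigr)+\tfrac12\prod_i\bigl(1-\psi(z_i)\bigr).
\end{equation}
A hidden uniform sign $\vartheta$ selects a wide or a narrow law $p_\vartheta=(1+\vartheta\psi)\gamma_1$ for all coordinates.

\begin{proposition}[Separation]\label{prop:sep}
For the copula \eqref{eq:ex}, every linear $T$ of rank $r$ has $\DKL(\pi\|\pi^T)\ge(d-r)/16-\log2$. With the norm \eqref{eq:norm} and $r=k=1$, the set $\scI$ of Corollary~\ref{cor:spectral} is empty and the right side of \eqref{eq:spectral} is $O(d^2e^{-d/32})$.
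\end{proposition}

\begin{proof}
Let $D_0=\EE_\vartheta\DKL(p_\vartheta\|\gamma_1)$. Since $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$, we have $D_0\ge\frac12\int\psi^2d\gamma_1=\frac1{16}$. Since $\pi\ge\frac12p_{\pm1}^{\otimes d}$, we have $\DKL(\pi\|\gamma_d)\ge dD_0-\log2$.

The Zamir--Feder inequality \cite{ZF} states that if $Y_1,\dots,Y_d$ are i.i.d.\ with finite variance and finite differential entropy $\mathsf h(Y_1)$, and $V^\top V=I_r$, then $\mathsf h(V^\top Y)\ge r\,\mathsf h(Y_1)$. The laws $p_{\pm1}$ are centered, so for them $\EE|V^\top Y|^2=r\,\EE Y_1^2$. Together with convexity this gives $\DKL(\mathrm{Law}(V^\top Z)\|\gamma_r)\le rD_0$. The error of the linear reduction is the difference between $\DKL(\pi\|\gamma_d)$ and this divergence, which proves the first claim.

For the second, $g_i=G(\vartheta_i)$, where $\vartheta_i=\EE[\vartheta\mid Z_{-i}]$ and $G(t)=\log(1+t\psi)$ is Lipschitz from $[-1,1]$ to $H_i$. Since $\EE[\psi(Z_j)\mid\vartheta]=\vartheta/8$, Hoeffding's inequality shows that the sign of $\sum_{j\ne i}\psi(Z_j)$ differs from $\vartheta$ with probability at most $e^{-(d-1)/32}$. Hence $\EE|\vartheta_i-\vartheta|^2=O(e^{-d/32})$. The vector $(G(\vartheta))_{j\le d}$ takes two values and so lies on an affine line. Therefore $\sum_{j>1}\lambda_j(\scC)=O(de^{-d/32})$. Comparing $g$ with the $Z_{-i}$-measurable vector $(G(\vartheta_i))_{j\le d}$ gives $\tr\scH=O(d^2e^{-d/32})$.
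\end{proof}

Corollary~\ref{cor:dict}(i) also applies, with $\phi_i=(\log(1+\psi),\log(1-\psi))$, for which $\Pi\scS=0$. It makes this exact reduction stable. For large $d$, any density proportional to $c\,e^{V}$, with $V\in C^1$ and $|V|\le Ld$, has reduction error at most $C(L)\,\EE|\nabla V|^2+e^{-d}$, the expectation being under the perturbed law.

\section{Limitations and scaling}

Theorem~\ref{thm:main} is a high-dimensional statement. We have not computed $\alpha$ or $C_\eps$, and the theorem gives no numerical guarantee at the dimension $d=20$ of the experiments in \cite{CAS1}. It is useful only when the features are spread over the coordinates, so that $\scB$ is unlikely. Its remainder requires a bounded density, which excludes tail-dependent copulas.

Section~\ref{sec:features} has no restriction on $d$, but it requires bounded features. We do not know whether the term in $\|\scH\|_{\rm op}$ can be removed from \eqref{eq:spectral}, and the powers of $r$ are not optimized. The eigenfunctions are certified, but we do not claim that they minimize the true divergence.

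As in the linear method, the reduced law need not have exactly the original marginals. Estimation of the scores and of the reduced factor from samples is not analyzed.

\section{Conclusion}

For regular, nondegenerate additive features in high dimension, the score discarded along level sets controls the KL divergence of the reduction of a bounded density, up to a small remainder. The constant is that of a one-dimensional tilted Gaussian law. The underlying tensorization theorem also yields nonlinear features from a covariance operator, with an error bound whose constants do not depend on $d$. Finite-sample guarantees and unbounded copula densities remain open.

\appendix

\section{Entropy tensorization: proof of Theorem~\ref{thm:AT}}\label{app:AT}

Rescale so that $\sigma=1$, and write $\nu=\nu^u$ and $N_i=\sum_{j\ne i}\delta_j^2/\delta^2$. Constants $C$ are absolute and independent of $C_0$. Since $r^4\delta^2\le1/C_0$, this quantity is as small as needed.

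\begin{lemma}[Covariance bound]\label{lem:cov}
Let $\eta':=\frac\eta4\min\{1,\min_i\sqrt{N_i}\}$. For all bounded measurable $a_j=a_j(x_j)$,
\[
\Var_\nu\Bigl(\sum_ja_j\Bigr)\le(1+\eta')\sum_j\Var_\nu(a_j).
\]
\end{lemma}

\begin{proof}
\emph{Centering.} Let $\theta$ minimize $\log\EE_\mu e^{\theta\cdot T}+|\theta|^2/2-\theta\cdot u$. Then $\EE_{\mu^\theta}T+\theta=u$, so $\nu\propto\exp(-|T-\EE_{\mu^\theta}T|^2/2)\,\mu^\theta$. We may therefore assume that $u=0$, $\EE_\mu\phi_j=0$ and $|\phi_j|\le\delta_j$. For $\xi\in\RR^r$ put
\[
\chi_j=\EE_\mu e^{\mathrm i\xi\cdot\phi_j},\quad\chi=\prod_j\chi_j,\quad q_j=\EE_\mu(\xi\cdot\phi_j)^2,\quad Q=\sum_jq_j,\quad V=\frac12\sum_j(1-|\chi_j|^2),\quad t=\delta|\xi| .
\]
We have $1-|\chi_j|^2=\EE[1-\cos\xi\cdot(\phi_j-\widetilde\phi_j)]$ for an independent copy $\widetilde\phi_j$. Hence $V\le Q/2$ everywhere, and $V\ge Q/4$ when $t\le1$. Also $|\chi_j|\le e^{-(1-|\chi_j|^2)/2}$. Thus $e^V|\chi|\le1$, and the bound becomes $e$ if one or two factors are omitted from $\chi$.

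\emph{Moments in Fourier space.} Let $W=|\xi|^2/2+V$, and let $\langle\cdot\rangle$ denote the average under the density proportional to $e^{-W}$. The function $e^{-V/2}$ is the characteristic function of a compound Poisson vector $Y$. For each $y\in\RR^r$,
\[
\int|\xi|^2e^{-|\xi|^2/4+\mathrm i\xi\cdot y}d\xi=(2r-4|y|^2)\int e^{-|\xi|^2/4+\mathrm i\xi\cdot y}d\xi,
\]
and the last integral is positive. Averaging over $Y$ gives $\int|\xi|^2e^{-W/2}\le2r\int e^{-W/2}$. At least half of $\int e^{-W/2}$ therefore comes from $|\xi|^2\le4r$, where $t\le1$. Since $Q$ is a quadratic form,
\[
\int e^{-W/2}\le2\int e^{-(|\xi|^2+Q)/8}=2^{r+1}\int e^{-(|\xi|^2+Q)/2}\le2^{r+1}\int e^{-W}.
\]
So $\langle e^{W/2}\rangle\le2^{r+1}$, and consequently
\begin{equation}\label{eq:mom}
\langle(1+W)^k\rangle\le Cr^k\qquad(0\le k\le4).
\end{equation}

\emph{The normalizer.} Writing $e^{-|T|^2/2}$ as a Gaussian integral gives, for bounded $h$,
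\[
\EE_\nu h=\bigl\langle e^V\,\EE_\mu[he^{\mathrm i\xi\cdot T}]\bigr\rangle\big/\langle e^V\chi\rangle .
\]
For $t\le\frac12$, Taylor's formula gives $|1-\chi_j|\le q_j/2\le t^2/2$, $|\arg\chi_j|\le Ctq_j$ and $\log|\chi_j|\ge-\frac12(1-|\chi_j|^2)-Ct^2q_j$. Hence $\chi=|\chi|e^{\mathrm i\omega}$ with $|\omega|\le CtQ$ and $e^V|\chi|\ge1-Ct^2Q$. It follows that $\re(e^V\chi)\ge1-Ct^2(1+V)^2$. This also holds trivially for $t>\frac12$. By \eqref{eq:mom}, $\langle e^V\chi\rangle\ge1-Cr^3\delta^2\ge\frac12$.

\emph{Single coordinates.} Normalize so that $\EE_\mu a_j=0$ and $\sum_js_j^2=1$, where $s_j^2=\EE_\mu a_j^2$. Since $|e^{\mathrm i\xi\cdot\phi_j}-\chi_j|\le\delta_j|\xi|$, the marginal $\nu_j$ satisfies $|d\nu_j/d\mu_j-1|\le C\sqrt r\,\delta_j\le\frac12$. Therefore
\begin{equation}\label{eq:single}
|\EE_\nu a_j|\le C\sqrt r\,\delta_js_j,\qquad\Var_\nu(a_j)\ge s_j^2/2 .
\end{equation}

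\emph{Pairs.} Let $\alpha_j=\EE_\mu[a_je^{\mathrm i\xi\cdot\phi_j}]$. By the Cauchy--Schwarz inequality, $|\alpha_j|\le s_j(1-|\chi_j|^2)^{1/2}\le s_j\sqrt{q_j}$. We have
\[
\sum_{j\ne k}\EE_\nu[a_ja_k]=\frac{\langle\re P\rangle}{\langle e^V\chi\rangle},\qquad P:=e^V\sum_{j\ne k}\alpha_j\alpha_k\prod_{l\ne j,k}\chi_l,\qquad|P|\le2eV .
\]
For $t\le\frac12$, put $\beta_j=\alpha_j/\chi_j$ and $B=\sum_j\beta_j$, so that $P=e^V\chi\,(B^2-\sum_j\beta_j^2)$. Since $\re\alpha_j=\EE_\mu[a_j(\cos\xi\cdot\phi_j-1)]$, we have $|\re\beta_j|\le Cts_j\sqrt{q_j}$. Thus
\[
|B|\le C\sqrt Q,\qquad|\re B|\le Ct\sqrt Q,\qquad\sum_j|\beta_j|^2\le Ct^2 .
\]
So $B$ is nearly imaginary, which gives the main term of $P$ a favorable sign. Using $\re(z^2)\le(\re z)^2$,
\[
\re P\le\bigl(\re(e^{\mathrm i\omega/2}B)\bigr)^2+Ct^2\le Ct^2(1+V)^3 .
\]
The last bound also holds for $t>\frac12$, because $|P|\le2eV$. By \eqref{eq:mom} and \eqref{eq:single},
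\[
\sum_{j\ne k}\Cov_\nu(a_j,a_k)\le\sum_{j\ne k}\EE_\nu[a_ja_k]+\sum_j(\EE_\nu a_j)^2\le Cr^4\delta^2 .
\]
Alternatively, $|\alpha_j|\le s_j\delta_j|\xi|$ and \eqref{eq:single} give $|\Cov_\nu(a_j,a_k)|\le Cr\,s_js_k\delta_j\delta_k$ for $j\ne k$. If $N_i\le1$, then $\sum_{j\ne k}\delta_j^2\delta_k^2\le3\delta^4N_i$, so the sum of these covariances is at most $Cr\delta^2\sqrt{N_i}$. Since $\sum_j\Var_\nu(a_j)\ge\frac12$, the lemma follows when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AT}]
\emph{Marginal entropies.} Let $q=1+\eta'$, and take bounded $a_j(x_j)$ with $\EE_\nu e^{a_j}=1$. For $t\in[0,1]$ put
\[
w_j=1+t(e^{a_j}-1),\qquad b_j=(e^{a_j}-1)/w_j,\qquad L(t)=\log\EE_\nu\prod_jw_j^{1/q}.
\]
The law $\nu_t\propto\prod_jw_j^{1/q}\,\nu$ is again of the form \eqref{eq:nu}, with another product measure. By Lemma~\ref{lem:cov},
\[
L''(t)=q^{-2}\Var_{\nu_t}\Bigl(\sum_jb_j\Bigr)-q^{-1}\sum_j\EE_{\nu_t}b_j^2\le0 .
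\]
As $L(0)=L'(0)=0$, we get $\EE_\nu e^{\sum_ja_j/q}\le1$. The variational formula for the KL divergence now yields, for the marginals $\rho_j$,
\begin{equation}\label{eq:sub}
\sum_j\DKL(\rho_j\|\nu_j)\le(1+\eta')\,\DKL(\rho\|\nu).
\end{equation}

\emph{Induction.} Let $D=\DKL(\rho\|\nu)$, and let $E_i$ be the $i$-th expected conditional divergence in the theorem. We may assume that $\sum_iE_i<\infty$. Then $D<\infty$, because $\log(d\nu/d\mu)$ is bounded and entropy tensorizes under $\mu$. With the concave function $a(x)=(1+\sqrt x)^\eta$, we prove $D\le\sum_ia(N_i)E_i$ by induction on $d$, keeping $\delta$ fixed. The case $d=1$ is an identity.

Let $n=d-1\ge1$. Conditioning $\nu$ on $x_j$ gives a measure of the form \eqref{eq:nu} in $n$ coordinates. The chain rule and the induction hypothesis give
\[
D\le\DKL(\rho_j\|\nu_j)+\sum_{i\ne j}a(N_i-\delta_j^2/\delta^2)\,E_i .
\]
Sum over $j$, and use \eqref{eq:sub} and concavity:
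\[
(n-\eta')D\le n\sum_ia\bigl((1-1/n)N_i\bigr)E_i .
\]
Finally,
\[
\frac{a((1-1/n)N_i)}{a(N_i)}\le\Bigl(1-\frac{\min\{1,\sqrt{N_i}\}}{4n}\Bigr)^\eta\le1-\frac{\eta'}n .
\]
This closes the induction, and $a(N_i)\le A$.
\end{proof}

\section{Removing a small defect}

The standard tightening of a defective log-Sobolev inequality \cite[\S5.1]{BGL} loses a constant factor. The following version loses almost nothing when the defect is small.

\begin{lemma}\label{lem:tight}
For each $\eps\in(0,1)$ there are $\eps_0>0$ and $C$ with the following property. Let $\mathcal F$ be a vector space of bounded functions on a probability space, containing the constants. Let $\scE:\mathcal F\to[0,\infty]$ satisfy $\scE(a+\lambda F)=\lambda^2\scE(F)$ for $a\in\RR$ and $\lambda>0$. If
\[
\Ent(F^2)\le\scE(F)+\eps_0\,\EE F^2+\beta\|F\|_\infty^2\qquad\text{for all }F\in\mathcal F,
\]
then $\Ent(F^2)\le(1+\eps)\scE(F)+C\beta(\osc F)^2$ for all nonnegative $F\in\mathcal F$.
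\end{lemma}

\begin{proof}
Let $\Upsilon(t)=(1+t)^2\log(1+t)^2-(1+t)^2+1\ge0$. The function $\omega(t)=\Upsilon(t)/t^2$ is continuous, $\omega(0)=2$, and $\omega(t)\sim2\log|t|$ as $|t|\to\infty$. Hence there is $L$ such that $\omega(t)\le(1+\eps/4)\,\omega(s)$ whenever $|t|\le|s|$ and $|s|\notin[1/L,L]$. For fixed $t$, the values of $\lambda$ with $|\lambda t|\in[1/L,L]$ have logarithmic length at most $2\log L$. So there is $\Lambda=\Lambda(\eps)$ such that
\begin{equation}\label{eq:avg}
\Upsilon(t)\le\frac{1+\eps/2}{\log\Lambda}\int_{\lambda_0}^{\Lambda\lambda_0}\frac{\Upsilon(\lambda t)}{\lambda^2}\,\frac{d\lambda}\lambda\qquad\text{for all }t\in\RR,\ \lambda_0\ge1 .
\end{equation}

By homogeneity, write $F=1+g$ with $\EE g=0$ and $v^2=\EE g^2>0$. Since $F\ge0$, Jensen's inequality gives $v^2\le(1+v^2)\log(1+v^2)\le\Ent(F^2)$. Put $\tau=\eps_0^{1/4}\le1$. Whenever $\lambda v\ge\tau$, we have $\|1+\lambda g\|_\infty\le2\lambda\osc F/\tau$, and the hypothesis gives
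\[
\lambda^{-2}\Ent\bigl((1+\lambda g)^2\bigr)\le B:=\scE(F)+2\tau^2v^2+4\beta\tau^{-2}(\osc F)^2 .
\]
If $v\ge\tau$, take $\lambda=1$. Otherwise apply \eqref{eq:avg} with $\lambda_0=\tau/v$, using $\Ent(F^2)\le\EE\Upsilon(g)$ and $\EE\Upsilon(\lambda g)\le\Ent((1+\lambda g)^2)+\lambda^4v^4$. In both cases
\[
\Ent(F^2)\le(1+\eps/2)(B+\Lambda^2\tau^2v^2).
\]
For $\tau$ small in terms of $\eps$, the terms in $v^2$ are absorbed on the left.
\end{proof}

\section{The level-set inequality: proof of Theorem~\ref{thm:main}}\label{app:main}

We extend a function from a level set to a thin tube around it, by a flow that moves $T$ at constant velocity. The measure \eqref{eq:nu} approximately factorizes on this tube, and Theorem~\ref{thm:AT} supplies its log-Sobolev inequality.

Write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le b^CY$ for an absolute $C$ and all large $d$. Finitely many such exponents occur, and none depends on $\alpha$. We fix $\alpha\le1/100$ so small that every such factor $b^C$ is at most $d^{1/100}$. A term $o(1)$ tends to zero as $d\to\infty$, uniformly in all other data. Set
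\[
\sigma=b^4,\qquad R=d^{1/8},\qquad\varkappa=\max\{\|\Gamma^{-1}\|/b,\ K(\hth)/\ell\},
\]
with $\varkappa=\infty$ where $\Gamma$ is singular. Then $\scB=\{\varkappa\ge1\}$. Let $O=\{\varkappa<3\}$ and $\Omega=\{\Gamma\succ I/(4b)\}$. These sets are open and $O\subset\Omega$. By Assumption~\ref{ass},
\begin{equation}\label{eq:slow}
|\hth|\lesssim1,\qquad\|\partial_i\Gamma\|+\|\partial_i\Gamma^{-1}\|+|\partial_i\hth|\lesssim1/d\qquad\text{on }\Omega .
\end{equation}
Fix $u\in\RR^r$, put $\xi(y)=u-T(y)$, and let $\nu\propto e^{-|\xi|^2/2\sigma^2}\gamma_d$.

\paragraph{Step 1: inequalities for the soft constraint} Theorem~\ref{thm:AT} applies with $\delta=2b$ and $N\le d$. It gives $A=1+o(1)$, because $\eta\le4C_0b^{-2}$. For any $y$, the conditional $\nu_i(ds\mid y_{-i})$ is proportional to
\[
\exp\bigl(\xi(y)\cdot\phi_i(s)/\sigma^2-|\phi_i(s)-\phi_i(y_i)|^2/2\sigma^2\bigr)\,\gamma_1(ds).
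\]
By the Holley--Stroock principle, its log-Sobolev constant is at most $(1+o(1))K(\xi(y)/\sigma^2)$, whichever value of $y_i$ is used. So every bounded locally Lipschitz $H$ satisfies
\begin{equation}\label{eq:soft}
\Ent_\nu(H^2)\le(2+o(1))\int K(\xi/\sigma^2)\,|\nabla H|^2\,d\nu .
\end{equation}

Define $w(z)$ by evaluating $\frac{\sigma^2}2|\Gamma^{-1}m|^2$ at the Euclidean projection of $(\Gamma(z),m(z))$ onto the convex set $\{\Gamma\succeq I/(4b),\ |m|\le2b\}$. Then $w=\sigma^2|\hth|^2/2$ on $\Omega$. Everywhere, the oscillation of $w$ in one coordinate is $O^*(1/d)$, and $|\nabla w|^2\lesssim1/d$. Put $\widetilde\nu\propto e^{-w}\nu$ and $\bar w=w-\EE_\nu w$.

Theorem~\ref{thm:AT} and \eqref{eq:osc} give $\DKL(\nu_t\|\nu)\lesssim t^2/d$ for $\nu_t\propto e^{tw}\nu$. This divergence equals $t^2\frac d{dt}(t^{-1}\log\EE_\nu e^{t\bar w})$. Integrating, as in Herbst's argument, gives $\log\EE_\nu e^{t\bar w}\lesssim t^2/d$ for all real $t$. For any law $P$,
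\[
\DKL(P\|\widetilde\nu)=\DKL(P\|\nu)+\EE_P\bar w+\log\EE_\nu e^{-\bar w},\qquad t\,\EE_P\bar w\le\DKL(P\|\nu)+\log\EE_\nu e^{t\bar w}.
\]
Taking $t=d^{1/4}$ yields
\begin{equation}\label{eq:change}
\DKL(P\|\widetilde\nu)\le(1+o(1))\,\DKL(P\|\nu)+o(1).
\end{equation}

\paragraph{Step 2: tube coordinates} For $\xi\in\RR^r$ define a vector field on $\Omega$ by
\[
v_\xi(z)_i=d^{-1}\phi_i'(z_i)\cdot\Gamma(z)^{-1}\xi .
\]
Then $DT\,v_\xi=\xi$, and each entry of $v_\xi$ is $O^*(|\xi|/d)$. Its Jacobian is a diagonal matrix with entries $O^*(|\xi|/d)$ plus a matrix with entries $O^*(|\xi|/d^2)$. Hence
\begin{equation}\label{eq:field}
\|Dv_\xi\|\lesssim|\xi|/d,\qquad\operatorname{div}v_\xi-z\cdot v_\xi=-\hth\cdot\xi+O^*(|\xi|/d).
\end{equation}
Let $\Psi_\xi$ be its time-one flow. For $|\xi|\le R$, a trajectory starting in $O$ has $\ell^1$ length $O^*(R)$. By \eqref{eq:slow}, $\Gamma$ and $\hth$ vary by $O^*(R/d)$ along it, so it stays in $\Omega$. Moreover $T\circ\Psi_\xi=T+\xi$.

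Let $\scM=O\cap\{T=u\}$, a submanifold, which we assume nonempty. The map $(x,\xi)\mapsto y=\Psi_{-\xi}(x)$ is a diffeomorphism from $\scM\times\{|\xi|<R\}$ onto an open set, the \emph{tube}. Its inverse is $\xi=\xi(y)$, $x(y)=\Psi_{\xi(y)}(y)$. The variational equations and \eqref{eq:field} give, in operator norm,
\[
D_y\Psi_\xi=I+O^*(R/d),\qquad\partial_\xi\Psi_\xi(y)=DT(y)^\top\bigl(d\,\Gamma(y)\bigr)^{-1}+O^*(Rd^{-3/2}).
\]
The second estimate uses that the trajectory has Euclidean length $O^*(Rd^{-1/2})$. Since $\|DT\|\lesssim\sqrt d$,
\begin{equation}\label{eq:Dx}
Dx(y)=D_y\Psi_\xi-\partial_\xi\Psi_\xi\,DT=\Pi(y)+O^*(R/d),\qquad\|Dx\|\le1+o(1).
\end{equation}

By the coarea formula, $\gamma_d(dz)=\mathfrak m_v(dz)\,dv$ on $\Omega$. Here $\mathfrak m_v$ is surface measure on $\{T=v\}$ weighted by the Gaussian density and by $\det(DT\,DT^\top)^{-1/2}$. Because $\Psi_{-\xi}$ translates $T$, it pulls $\mathfrak m_{u-\xi}$ back to $\mathcal J\mathfrak m_u$, where $\mathcal J$ is its Jacobian with respect to $\gamma_d$. Liouville's formula and \eqref{eq:field} give
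\[
\log\mathcal J(x,\xi)=\hth(x)\cdot\xi+O^*(R^2/d).
\]
Also $w(y)=\sigma^2|\hth(x)|^2/2+O^*(R/d)$. Completing the square, we find that on the tube, uniformly,
\begin{equation}\label{eq:factor}
\widetilde\nu(dy)=(1+o(1))\,c_0\;\bar\gamma(dx)\,\mathcal N_x(d\xi),\qquad\mathcal N_x:=\mathcal N\bigl(\sigma^2\hth(x),\sigma^2I\bigr).
\end{equation}
Here $\bar\gamma$ is the normalized restriction of $\mathfrak m_u$ to $\scM$, and $c_0$ is a constant.

We need two facts about $\mathcal N_x$. Since $\sigma^2|\hth|\lesssim1$, the event $|\xi|\ge R/4$ has probability at most $e^{-d^{1/10}}$. In particular $\mathfrak m_u(\scM)$ is finite and $c_0\le1+o(1)$. Next, write $\xi=\sigma^2\hth(x)+\sigma G$. Then \eqref{eq:HS} gives $K(\xi/\sigma^2)\le K(\hth(x))\,e^{2b|G|/\sigma}$, and the exponential factor has first and second moments $1+o(1)$.

\paragraph{Step 3: a defective inequality on $\scM$} Let $G_0$ be bounded and locally Lipschitz on $\RR^d$, and zero on $\{\varkappa\ge2\}$. Write $|\nabla_\scM G_0|$ for the local Lipschitz constant of its restriction to $\scM$. We claim that
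\begin{equation}\label{eq:defect}
\Ent_{\bar\gamma}(G_0^2)\le(2+o(1))\int K(\hth)\,|\nabla_\scM G_0|^2\,d\bar\gamma+o(1)\int G_0^2\,d\bar\gamma .
\end{equation}
Normalize so that $\int G_0^2\,d\bar\gamma=1$. Let $\chi(\xi)=\min\{1,(2-4|\xi|/R)_+\}$. Define $H(y)=G_0(x)\chi(\xi)e^{-w(y)/2}$ on the tube and $H=0$ elsewhere. This function is locally Lipschitz, since it vanishes outside the image of $(\scM\cap\{\varkappa\le2\})\times\{|\xi|\le R/2\}$, a closed set contained in the tube. Let $P\propto H^2\nu$, so that also $P\propto G_0^2\chi^2\widetilde\nu$.

By \eqref{eq:Dx},
\[
e^{w/2}|\nabla H|\le(1+o(1))\,|\nabla_\scM G_0|(x)+|G_0(x)|\cdot O^*\bigl(d^{-1/2}+\sqrt d\,\mathbf 1_{|\xi|\ge R/4}\bigr).
\]
Square this using $(a+a')^2\le(1+d^{-1/4})a^2+(1+d^{1/4})a'^2$, and insert the result in \eqref{eq:soft}. By \eqref{eq:factor}, the two facts about $\mathcal N_x$, and the bound $K(\hth)\le3b$ on $\scM$,
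\[
\DKL(P\|\nu)\le(2+o(1))\int K(\hth)\,|\nabla_\scM G_0|^2\,d\bar\gamma+o(1).
\]
On the other hand, $\int G_0^2\chi^2\,d\widetilde\nu\le1+o(1)$, and the $x$-marginal of $P$ is $(1+o(1))G_0^2\bar\gamma$. The function $\chi^2\log\chi^2$ is bounded and vanishes for $|\xi|\le R/4$. Since $t\log t\ge-1/e$,
\[
\DKL(P\|\widetilde\nu)\ge\EE_P\log G_0^2+\EE_P\log\chi^2-o(1)\ge(1-o(1))\Ent_{\bar\gamma}(G_0^2)-o(1).
\]
The last two displays and \eqref{eq:change} prove \eqref{eq:defect}.

\paragraph{Step 4: removing the cutoff and the defect} Let $\gamma_u$ be the conditional law of $\gamma_d$ given $T=u$, and put $\beta(u)=\gamma_u(\scB)$. Fix $\eps'\in(0,\frac12)$, and suppose first that $\beta(u)\le\eps'$. For almost every such $u$, the coarea formula gives $\bar\gamma=\gamma_u(\cdot\mid O)$.

Let $\zeta=\min\{1,(1-(\varkappa-1)/\eps')_+\}$. It equals one off $\scB$, and its local Lipschitz constant is $O^*(d^{-1/2}/\eps')\,\mathbf 1_\scB$ by \eqref{eq:HS} and \eqref{eq:slow}. On its support, $K(\hth)\le(1+\eps')K_\ell$. Entropy is subadditive, being convex and homogeneous. So for bounded $C^1$ functions $F$ of either sign,
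\[
\Ent_{\gamma_u}(F^2)\le\Ent_{\gamma_u}(\zeta^2F^2)+\Ent_{\gamma_u}\bigl((1-\zeta^2)F^2\bigr).
\]
The last term is at most $\sqrt{\beta(u)}\,\|F\|_\infty^2$, since a $[0,1]$-valued function of mean $t$ has entropy at most $t\log(1/t)\le\sqrt t$. The first term equals
\[
\gamma_u(O)\Ent_{\bar\gamma}(\zeta^2F^2)+\log\bigl(1/\gamma_u(O)\bigr)\,\EE_{\gamma_u}[\zeta^2F^2].
\]
Apply \eqref{eq:defect} to $G_0=\zeta F$, using $|\nabla_\scM G_0|^2\le(1+\eps')\zeta^2|\Pi\nabla F|^2+(1+1/\eps')F^2|\nabla\zeta|^2$. For $d$ large in terms of $\eps'$, this gives
\[
\Ent_{\gamma_u}(F^2)\le2(1+\eps')^3\,\EE_{\gamma_u}\bigl[K_\ell|\Pi\nabla F|^2\bigr]+3\eps'\,\EE_{\gamma_u}F^2+2\sqrt{\beta(u)}\,\|F\|_\infty^2 .
\]
Choose $\eps'$ small in terms of $\eps$. By Lemma~\ref{lem:tight}, for $F\ge0$,
\[
\Ent_{\gamma_u}(F^2)\le(2+\eps)\,\EE_{\gamma_u}\bigl[K_\ell|\Pi\nabla F|^2\bigr]+C_\eps\sqrt{\beta(u)}\,(\osc F)^2 .
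\]
This also holds when $\beta(u)>\eps'$, after enlarging $C_\eps$. Indeed, $\Upsilon(t)\le2t^2$ on $[-1,0]$, so with $s=\sup F$ every probability measure satisfies $\Ent(F^2)\le s^2\,\EE\Upsilon(F/s-1)\le2(\osc F)^2$. Average over $u$ and use $\EE\sqrt{\beta(T)}\le\gamma_d(\scB)^{1/2}$ to obtain \eqref{eq:main}. \qed

\section{Proofs of Corollary~\ref{cor:dict} and Proposition~\ref{prop:sharp}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:dict}]
Constants may depend on $f$, $r$ and $\kappa$.

\emph{(i)} Assumption~\ref{ass} holds for large $d$. Fix a unit vector $\lambda\in\RR^r$. The numbers $\EE(\lambda\cdot\phi_i')^2$ are bounded and have average at least $\kappa$, so at least $c_1d$ of them are at least $\kappa/2$. On the compact set $\{a\in\RR^p:|a|\le1,\ \EE(a\cdot f')^2\ge\kappa/2\}$, the continuous functions $\EE e^{-t(a\cdot f')^2}$ decrease to zero as $t\to\infty$, by analyticity. By Dini's theorem their supremum $q(t)$ tends to zero. Markov's inequality and independence give
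\[
\gamma_d\bigl(\lambda^\top\Gamma\lambda\le1/t\bigr)\le e^d\,q(t)^{c_1d}\le e^{-(2M+2)d}
\]
for a large fixed $t$. Since $\|\Gamma\|$ is bounded, a union bound over a net of unit vectors, of size independent of $d$, shows that $\Gamma\succeq I/(2t)$ outside a set of measure $O(e^{-(2M+2)d})$. Outside that set $\hth$ is bounded independently of $d$, and so is $K(\hth)$, by the Holley--Stroock principle. Choose $\ell$ above this bound and apply \eqref{eq:mainKL}.

\emph{(ii)} Let $\tau=d^{a'}$, and multiply each $\phi_i(s)$ by a fixed smooth cutoff in $s/\tau$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For small $a'=a'(f)$ and large $d$, the resulting map $\widetilde T$ satisfies Assumption~\ref{ass} and has $\EE\widetilde\Gamma\succeq\kappa I/2$. Gaussian integration by parts gives $\EE\widetilde m=0$. By Hoeffding's inequality, $\|\widetilde\Gamma-\EE\widetilde\Gamma\|+|\widetilde m|\le d^{-1/4}$ outside a set of measure $e^{-d^{1/4}}$. By \eqref{eq:HS}, that set contains the exceptional set of $\widetilde T$ at level $\ell=1+\eps$, for large $d$.

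Let $0\le F\le1$. Choose a smooth $\zeta$ with values in $[0,1]$ and $|\nabla\zeta|^2\le Cd$, equal to one on $Q_0=[-\tau/2,\tau/2]^d$ and supported in $(-\tau,\tau)^d$, where $T=\widetilde T$. Put $p_0=\gamma_d(Q_0^c)\le2de^{-\tau^2/8}$. Theorem~\ref{thm:main}, applied to $\widetilde T$ and $\zeta F$, gives
\[
\EE\,\Ent(\zeta^2F^2\mid\widetilde T)\le2(1+\eps)^3\,\EE|\Pi\nabla F|^2+C_\eps\bigl(dp_0+e^{-d^{1/4}/2}\bigr).
\]
For every positive $h=h(T)$ we have $\EE\Ent(F^2\mid T)\le\EE[F^2\log(F^2/h)-F^2+h]$, and integrands of this form are nonnegative. Take $h=\widetilde h(T)+p_0$, where $\widetilde h(\widetilde T)=\EE[\zeta^2F^2\mid\widetilde T]$ and $0\le\widetilde h\le1$. Splitting the expectation over $Q_0$ and its complement,
\[
\EE\,\Ent(F^2\mid T)\le\EE\,\Ent(\zeta^2F^2\mid\widetilde T)+p_0\bigl(3+\log(1/p_0)\bigr).
\]
Taking $F^2=c/\sup c$ and renaming $\eps$ proves the first inequality.

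For the second, normalize $F$ to have infimum $0$ and supremum $1$. Apply \eqref{eq:main} to $1+t\zeta F$, divide by $2t^2$ and let $t\to0$. This bounds $\EE\Var(\zeta F\mid\widetilde T)$ in the same way, and $\EE\Var(F\mid T)\le\EE\Var(\zeta F\mid\widetilde T)+p_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{(i)} Write $\gamma^\theta$ for the common tilted law. Choose a smooth positive nonconstant $h$, with compactly supported derivative, such that $\int h^2d\gamma^\theta=1$ and $\Ent_{\gamma^\theta}(h^2)\ge2(1-\eps)K(\theta)\int h'^2d\gamma^\theta$. Let $\pi=h(z_1)^2(\gamma^\theta)^{\otimes d}$. Integration by parts gives $\int(s\phi'-\phi'')\,d\gamma^\theta=(\int\phi'\phi'^\top d\gamma^\theta)\,\theta$, so $\hth\to\theta$ by the law of large numbers. Since $\Pi$ annihilates $\nabla(\theta\cdot T)$, we have $\EE_\pi|\Pi\scS|^2\le4\int h'^2d\gamma^\theta$. With expectations under $(\gamma^\theta)^{\otimes d}$,
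\[
\DKL(\pi\|\pi^T)=\Ent(h^2)-\Ent\bigl(\EE[h(z_1)^2\mid T]\bigr).
\]
By symmetry, $\EE[h(z_1)^2\mid T]=\EE[d^{-1}\sum_ih(z_i)^2\mid T]$. It has mean one, so its entropy is at most its variance, which is at most $\Var(h^2)/d$. The claim follows.

\emph{(ii)} Let $\phi=(\Phi-\frac12)^2$. On $\{T>(d-1)/4\}$ no coordinate vanishes. Choose a smooth nonzero $h$ with values in $[0,\frac12]$ and compact support in $((d-1)/4,d/4)$, and put $c=1+h(T)\prod_i\operatorname{sign}(z_i)$. This density is smooth and is locally a function of $T$, so $\Pi\scS=0$. By sign symmetry its marginals are Gaussian and $\EE[c\mid T]=1$. Hence $\DKL(\pi\|\pi^T)=\DKL(\pi\|\gamma_d)>0$.
\end{proof}

\end{document}
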